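# Conformal Risk Control Is Stable at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a non-monotonic loss, conformal risk control can miss a prescribed level $\alpha$ by order $n^{-1/2}$ or more. We ask at how many levels this can happen. For any loss of bounded variation and any i.i.d. data, we show that the algorithm is $O(1/n)$-stable at almost every level where the loss is not deterministic. Where the loss is non-lattice, we find the limiting stability constant, prove that the bootstrap estimates it consistently, and deduce that the bootstrap-corrected algorithm has risk at most $\alpha+o(1/n)$. No continuity or crossing condition is assumed. The exceptional levels cannot be removed: at one of them the corrected algorithm can still miss by order $n^{-1/2}$. We also give finite-sample bounds on the excess risk integrated over levels, in one and several dimensions.

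## 1 Introduction

Let $Z_1,\dots,Z_n$ be calibration data and $Z_{n+1}$ a test point. Let $\ell(z;\theta)\in[0,1]$ be a measurable loss that is right-continuous in $\theta\in[0,1]$, with total variation at most $V$ for every $z$. This covers Lipschitz losses, selective classification, and the false discovery proportion of a thresholded image. Write $R$ for the population risk and $\hat R_k$ for the empirical risk of the first $k$ points. The leftmost roots at level $a$ are
$$\hat\theta_k(a)=\min\{\theta:\hat R_k(\theta)\le a\},\qquad \theta_a=\min\{\theta:R(\theta)\le a\},$$
with $\min\varnothing=1$. Conformal risk control (CRC) outputs $\hat\theta_n(\alpha-\frac{1-\alpha}{n})$. If the loss is nonincreasing and vanishes at $1$, its risk is at most $\alpha$ [ABF+24].

Angelopoulos [Ang26] showed that, without monotonicity, the excess risk is governed by stability. For i.i.d. data from $Q$, the best stability parameter of the leftmost root, taken as its own reference algorithm, is
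$$\beta_n(a;Q)=\mathbb E_Q\big[\ell(Z_{n+1};\hat\theta_n(a))-\ell(Z_{n+1};\hat\theta_{n+1}(a))\big].$$
The practical method of that paper, CRC-C, estimates this parameter by the bootstrap and lowers the level accordingly. With $\hat P_n$ the empirical distribution and the bootstrap mean computed exactly, it outputs
$$\hat\theta_n(\alpha-\hat\beta_n),\qquad \hat\beta_n=\beta_n(\alpha;\hat P_n)_+ .$$
Guarantees for this estimate are left open there.

These and related analyses fix $\alpha$ first. Proposition 3 of [Ang26] obtains $O(1/n)$ for Lipschitz losses by assuming that the empirical risk almost surely crosses $\alpha$ steeply and has no earlier near-crossing. Prinster et al. [PFP+26] assume both a Lipschitz loss and stability. Without such assumptions, the worst-case excess risk of CRC on a grid of $G$ points has order $\sqrt{\log G/n}$ [ALG26].

We reverse the quantifiers: *for a given loss and distribution, how many levels are unstable?*

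**Theorem 1.** *Let the data be i.i.d. from any distribution $P$, and let $\ell(\cdot;1)=0$. For Lebesgue-almost every $\alpha\in(0,1)$, the following hold.*

1. *If $\ell(Z;\theta_\alpha)$ is not almost surely constant, then $\beta_n(\alpha;P)=O(1/n)$, and both CRC and CRC-C have risk at most $\alpha+O(1/n)$.*
2. *If $\ell(Z;\theta_\alpha)$ is not supported on an arithmetic progression, then, for the explicit constant $b$ of Section 2.1,*
$$n\beta_n(\alpha;P)\to b,\qquad \mathbb E\big|n\beta_n(\alpha;\hat P_n)-b\big|\to0,\qquad \mathbb E\,R\big(\hat\theta_n(\alpha-\hat\beta_n)\big)\le\alpha+o(1/n).$$

The risk may cross $\alpha$ many times, and individual losses may have jumps and singular parts. Earlier bias expansions to order $1/n$, for smooth estimating equations [RSU96] and for quantile regression [FGW20], assume a smooth population equation with a nondegenerate root. Those hypotheses can fail for $P$. For losses with jumps they also fail for $\hat P_n$, which is the population the bootstrap sees.

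Our main tool is a local limit theorem for the running minimum of the empirical risk that holds under both distributions. Its proof adapts Bernoulli decompositions [McD79, AGKW09] and the idea of upgrading a central limit theorem to a local one [PP11].

### 1.1 The Total Excess Risk Is of Order $1/n$

A short finite-sample argument shows why unstable levels should be rare. It is a coarea-type computation, similar in spirit to the random thresholds of replicable learning [ILPS22]. Let $d\ell_z$ be the signed measure on $(0,1]$ given by the increments of $\ell(z;\cdot)$, and let $d\ell_z^+$ be its positive part.

**Proposition 1.** *Let the data be exchangeable, let $\ell(\cdot;1)=0$, and let $r(\alpha)$ be the risk of CRC at level $\alpha$. Then*
$$\int_0^1\big(r(\alpha)-\alpha\big)_+\,d\alpha\le\frac{V^+}{n+1},\qquad V^+=\mathbb E\,d\ell^+_{Z_1}((0,1]).$$
*The constant $1$ cannot be improved.*

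*Proof.* Let $\tilde\theta$ be the output of CRC and $\theta^*=\hat\theta_{n+1}(\alpha)$. Then $\theta^*\le\tilde\theta$, and exchangeability gives $\mathbb E\,\ell(Z_{n+1};\theta^*)\le\alpha$. Hence
$$(r(\alpha)-\alpha)_+\le\mathbb E\int \mathbf 1\{\theta^*<\theta\le\tilde\theta\}\,d\ell^+_{Z_{n+1}}(\theta).$$
Fix $\theta$ and the data, and put $H=\inf_{t<\theta}\sum_{i\le n}\ell(Z_i;t)$. The indicator vanishes unless $H\le(n+1)\alpha\le H+1$. Integrating over $\alpha$ first proves the bound.

For sharpness, let $N=n+1$, let the data be a uniform permutation of $1,\dots,N$, and take $\ell(z;\theta)=\mathbf 1\{z-1\le N\theta<z\}$. Then $V^+\le1$, while $r(\alpha)=1$ on $[1/N,2/N)$. The integral is at least $N^{-1}(1-\frac3{2N})$. ∎

When $V^+=0$, this recovers the monotone guarantee at almost every level. However, Proposition 1 allows the bad levels to move with $n$, and it says nothing about the bootstrap. Section 2 addresses both points, and Section 3 works out examples.

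## 2 Methods

### 2.1 Setup and Notation

For $\theta\in(0,1]$, let $m(\theta)=\inf_{t<\theta}R(t)$ be the running minimum of the risk under $P$. Let
$$o_\delta(z,\theta)=\sup_{(\theta-\delta)_+\le t<\theta}|\ell(z;t)-\ell(z;\theta-)|.$$
For a distribution $Q$ with risk $R_Q$, define finite measures on $(0,1]$ by
$$v_Q(A)=\mathbb E_Q|d\ell_Z|(A),\qquad \kappa_Q(A)=\mathbb E_Q\!\int_A\big(\alpha-\ell(Z;\theta-)\big)\,d\ell_Z(\theta),\qquad \omega_Q^\delta(A)=\mathbb E_Q\!\int_A o_\delta(Z,\theta)\,|d\ell_Z|(\theta).$$
The measure $\kappa_Q$ is signed. We drop the subscript when $Q=P$. The *density at level $\alpha$* of a measure $\mu$ is the derivative of $a\mapsto\mu\{m\le a\}$ at $\alpha$.

Call $\alpha$ **regular** if:

- (i) $\theta_\alpha\in(0,1)$, $v\{\theta_\alpha\}=0$, $m>\alpha$ on $(0,\theta_\alpha)$, and $m<\alpha$ on $(\theta_\alpha,1]$;
- (ii) $v$, $\kappa$ and each $\omega^{1/j}$ have finite densities $\rho$, $b$ and $\omega_j$ at level $\alpha$, and $\omega_j\to0$ as $j\to\infty$.

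This defines the constant $b$. Call $\alpha$ **skipped** if it lies outside the closure of the range of $m$, and set $b=0$ there.

When $\ell(Z;\theta_\alpha)$ is nonconstant, the differences of its support points generate an additive group. The *span* $s\in[0,1]$ is the infimum of the positive elements of this group. It is zero exactly when the distribution is non-lattice.

### 2.2 Regular Levels

The conditions above come for free at almost every level that the risk does not skip.

**Proposition 2.** *Almost every $\alpha\in(0,1)$ is regular or skipped.*

*Proof.* Since $m$ is monotone, its range differs from its closure by a countable set. Discard that set, the value $m(1)$, the countably many values attained more than once, and the images of the atoms of $v$. Each remaining level that is not skipped equals $m(\theta_0)$ for a unique $\theta_0\in(0,1)$, and $R$ is continuous at $\theta_0$. Then $R>\alpha$ on $[0,\theta_0)$ and $R(\theta_0)=\alpha$. So $\theta_0=\theta_\alpha$ and (i) holds.

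Functions of bounded variation are differentiable almost everywhere. This gives the densities in (ii), because $\kappa$ is a linear combination of two measures that do not depend on $\alpha$. Finally, $\omega_j$ is nonincreasing in $j$, and
$$\int\omega_j\,d\alpha\le\omega^{1/j}((0,1])\to0$$
by dominated convergence. Hence $\omega_j\to0$ almost everywhere. ∎

### 2.3 The Stability Parameter and Its Bootstrap Estimate

The next result applies at any one regular level. It does not require $\ell(\cdot;1)=0$.

**Theorem 2.** *Let the data be i.i.d., let $\alpha$ be regular, and let $\ell(Z;\theta_\alpha)$ be nonconstant with span $s$. For each fixed $y\ge0$,*
$$\big|n\beta_n(\alpha-y/n;P)-b\big|\le s\rho+o(1),\tag{1}$$
$$\mathbb E\big|n\beta_n(\alpha;\hat P_n)-b\big|\le s\rho+o(1),\tag{2}$$
$$n\big(\mathbb E R(\hat\theta_n(\alpha-y/n))-\alpha\big)\le b-y+s\rho+o(1),\tag{3}$$
$$n\big(\mathbb E R(\hat\theta_n(\alpha-\hat\beta_n))-\alpha\big)\le \min(b,0)+2s\rho(1+\rho)+o(1).\tag{4}$$
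*If $v$ has no atoms, the left sides of (3) and (4) are also at least $b-y-1-s\rho-o(1)$ and $\min(b,0)-1-2s\rho(1+\rho)-o(1)$, respectively.*

The proof is in Appendix A, and the idea is as follows. Adding a point $z$ shifts the running minimum of the summed, centered losses at $\theta$ by about $\ell(z;\theta-)-\alpha$. A local limit theorem converts this shift into a probability that the root crosses $\theta$. Integrating against $d\ell_z$ produces $\kappa$. The bootstrap performs the same integration against $\kappa_{\hat P_n}$, over a window of levels of width $n^{-1/2}$. That window is wide enough for a law of large numbers.

*Proof of Theorem 1.* At regular levels, apply Theorem 2, taking $y=1-\alpha$ for CRC. At a skipped level,
$$\inf_{t<\theta_\alpha}R(t)>\alpha>R(\theta_\alpha).$$
So every root at a level near $\alpha$ equals $\theta_\alpha$ once the empirical risk is uniformly close to $R$. By the concentration bound (6) below, $\beta_n(\alpha;P)$ is exponentially small. So is $\beta_n(\alpha;\hat P_n)$, outside an event of exponentially small probability. The risks of CRC and CRC-C tend to $R(\theta_\alpha)<\alpha$. Proposition 2 completes the proof. ∎

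### 2.4 Guarantees for Multidimensional Parameters

Proposition 1 has a multidimensional counterpart that needs no convexity. Let $\ell(z;\cdot):[0,1]^d\to[0,1]^d$ be $L$-Lipschitz in the sup norm. Suppose its $j$th coordinate equals $1$ when $\theta_j=0$ and $0$ when $\theta_j=1$, so that $L\ge1$.

We replace the leftmost root by topological bisection [Kea79]. A linear homotopy to $\theta\mapsto\mathbf 1-\theta$ shows that $\hat R_n$ has Brouwer degree $\pm1$ on the cube at each $\alpha\in(0,1)^d$. Repeatedly pass to the first dyadic subcube, in a fixed order, with nonzero degree. Lipschitz images of cube boundaries are null, so for almost every $\alpha$ the degrees are defined, and additivity provides such a subcube. The cubes shrink to a solution $\hat\theta_n(\alpha)$ of $\hat R_n(\theta)=\alpha$.

**Proposition 3.** *For exchangeable data,*
$$\int_{(0,1)^d}\big\|\mathbb E\,\ell(Z_{n+1};\hat\theta_n(\alpha))-\alpha\big\|_\infty\,d\alpha\le C_d\,L^d\,\frac{\log(n+1)}{n+1}.$$

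*Proof.* Put $\epsilon=1/(n+1)$, so that $\|\hat R_n-\hat R_{n+1}\|_\infty\le\epsilon$. Let $\Sigma_k$ be the union of the boundaries of the dyadic cubes of side $2^{-k}$. If $\alpha$ is farther than $\epsilon$ from $\hat R_{n+1}(\Sigma_k)$, homotopy invariance makes the two bisections agree for $k$ steps.

The set $\Sigma_k$ is covered by $d(2^k+1)\lceil L/\epsilon\rceil^{d-1}$ cubes of side $\epsilon/L$. So the $\epsilon$-neighborhood of its image has volume at most $C_d2^kL^{d-1}\epsilon$. Summing over the first step of disagreement gives
$$\int\|\hat\theta_n-\hat\theta_{n+1}\|_\infty\,d\alpha\le\sum_{k\ge1}2^{1-k}\min\{1,C_d2^kL^{d-1}\epsilon\}\le C_d'L^{d-1}\epsilon\log(1/\epsilon).$$
Exchangeability gives $\mathbb E\,\ell(Z_{n+1};\hat\theta_{n+1}(\alpha))=\alpha$. The Lipschitz property finishes the proof. ∎

## 3 Examples

### 3.1 Continuous Losses and Miscoverage

Suppose $\ell$ is continuous in $\theta$ and $\alpha$ is regular. For $a$ near $\alpha$, the chain rule shows that $\kappa\{m\le a\}$ equals $\frac12\mathbb E(\ell(Z;\theta_a)-\alpha)^2$ plus a constant. Therefore
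$$b=\frac12\,\frac{d}{d\alpha}\operatorname{Var}\ell(Z;\theta_\alpha).$$

The miscoverage loss $\mathbf 1\{\theta<Z\}$, with $Z$ uniform, shows why the span must appear. Here $b=1-\alpha$ and $s=\rho=1$. The quantity
$$(n+1)\beta_n(\alpha;P)=\lfloor n\alpha\rfloor+1-\lfloor(n+1)\alpha\rfloor$$
takes each of the values $0$ and $1$ infinitely often, so it has no limit.

### 3.2 Selective Classification

Let $\hat Y$ be a prediction and $U$ a continuously distributed confidence score. Only ranks matter, so we take $U$ uniform. The loss used in [Ang26] is
$$\ell(Z;\theta)=\alpha+\big(\mathbf 1\{\hat Y\ne Y\}-\alpha\big)\mathbf 1\{U>\theta\}.$$
We hold this loss fixed when CRC-C lowers the level. Because the loss depends on $\alpha$, Proposition 2 does not apply directly. Put
$$q(\theta)=\mathbb P(\hat Y\ne Y\mid U=\theta),\qquad T(\theta)=\frac1{1-\theta}\int_\theta^1q .$$

**Corollary 1.** *For almost every $\alpha$ with $\inf T<\alpha<T(0)$, we have $q(\theta_\alpha)>\alpha$, and both $n\beta_n(\alpha;P)$ and its bootstrap estimate converge, the latter in $L^1$, to*
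$$b=1-2\alpha+\frac{\alpha(1-\alpha)}{q(\theta_\alpha)-\alpha}.$$
*The output $\hat\theta$ of CRC-C satisfies $\mathbb P(\hat Y_{n+1}\ne Y_{n+1}\mid U_{n+1}>\hat\theta)\le\alpha+o(1/n)$.*

*Proof.* The function $T$ is locally Lipschitz on $[0,1)$, so it maps null sets and $\{T'=0\}$ to null sets. The point $\theta_\alpha$ is the first solution of $T=\alpha$. For almost every $\alpha$ it is therefore a Lebesgue point of $q$ with $T'(\theta_\alpha)<0$, which means $q(\theta_\alpha)>\alpha$.

Since $R(\theta)=\alpha+\int_\theta^1(q-\alpha)$, both $R$ and $m$ have derivative $\alpha-q(\theta_\alpha)<0$ at $\theta_\alpha$. The measures $v$ and $\kappa$ have Lebesgue densities
$$q(1-\alpha)+(1-q)\alpha\qquad\text{and}\qquad q(1-\alpha)^2+(1-q)\alpha^2,$$
and $\omega^\delta=0$. So $\alpha$ is regular, and dividing the second density at $\theta_\alpha$ by $q(\theta_\alpha)-\alpha$ gives $b$.

The support of $\ell(Z;\theta_\alpha)$ is $\{0,\alpha,1\}$, so $s=0$ for irrational $\alpha$. Apply Theorem 2. The excess selective error is the excess risk divided by $\mathbb P(U_{n+1}>\hat\theta)$, which tends to $1-\theta_\alpha>0$. ∎

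Nothing is assumed about how well $U$ ranks the errors. At a regular rational level with reduced denominator $k$, Theorem 2 applies with $s=1/k$.

### 3.3 An Exceptional Level

**Proposition 4.** *There are a Lipschitz loss and a distribution, with $R$ nonincreasing and $\ell(Z;\theta_{1/2})$ non-lattice, for which CRC-C at level $1/2$ has risk $1/2+(c+o(1))/\sqrt n$ with $c>0$.*

*Proof.* Let $Z$ be uniform on $[-1/8,1/8]$, with variance $\sigma^2$. Let $\ell(z;\cdot)$ linearly interpolate the values $\frac34+z,\ \frac12+z,\ \frac12,\ 0$ at $\theta=0,\frac13,\frac23,1$. For $a\in[0,\frac12]$ the empirical risk at the root is exactly $a$, and
$$\ell(z;\hat\theta_n(a))=a+(z-\bar Z)\,\mathbf 1\{\bar Z\le a-\tfrac12\}.$$
With stars denoting resampling, it follows that
$$\hat\beta_n=\mathbb E^*\big[(\bar Z-\bar Z^*)\mathbf 1\{\bar Z^*\le0\}\big]\in\big[0,\tfrac1{8\sqrt n}\big].$$
Let $\phi$ be the standard normal density. The central limit theorem for the resampled mean gives $\sqrt n\hat\beta_n/\sigma-\phi(\sqrt n\bar Z/\sigma)\to0$ in probability.

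The excess risk of CRC-C is $-\mathbb E\hat\beta_n-\mathbb E[\bar Z\,\mathbf 1\{\bar Z+\hat\beta_n\le0\}]$. The function $x+\phi(x)$ is strictly increasing and vanishes at $-x_0$, where $x_0=\phi(x_0)$. By uniform integrability, $\sqrt n/\sigma$ times the excess risk tends to $\phi(x_0)-\frac1{2\sqrt\pi}$. Since $x_0\le\phi(0)<0.4$, this limit exceeds $0.36-0.29>0$. ∎

## 4 Discussion

For losses of bounded variation, the $1/n$ behavior of conformal methods survives without monotonicity at almost every nondegenerate level. In the non-lattice case, the bootstrap correction also removes any excess risk of order $1/n$.

Theorems 1 and 2 are asymptotic for a fixed distribution. The exceptional set and the remainders depend on that distribution, and Proposition 4 rules out a uniform $O(1/n)$ guarantee for CRC-C at a prescribed level. Propositions 1 and 3 hold in finite samples, but only after integrating over levels.

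We have not treated levels where the loss at the root is deterministic. We also do not know whether the logarithm in Proposition 3 is necessary, or whether the bootstrap is consistent at almost every level when $d>1$.

## A Proof of Theorem 2

Write $\theta_0=\theta_\alpha$ and $g(z)=\ell(z;\theta_0)-\alpha$. Let $\varphi$ be the $N(0,\sigma^2)$ density, where $\sigma^2=\operatorname{Var}g(Z)>0$. Set
$$x_n(\theta)=\sqrt n\,(m(\theta)-\alpha),\qquad U_\delta=[\theta_0-\delta,\theta_0+\delta]\cap[0,1],\qquad e_\delta(z)=\sup_{t\in U_\delta}|\ell(z;t)-\ell(z;\theta_0)|.$$
Regularity has three immediate consequences:

- $e_\delta(Z)\to0$ almost surely as $\delta\to0$;
- $R$ and $m$ are continuous at $\theta_0$, where both equal $\alpha$;
- $v\{|m-\alpha|\le r\}\le C_0r$ for some $C_0\geq 1$ and all $r>0$.

Positive constants $C,c$ may change between lines but never depend on $n$ or $\theta$. We repeatedly use
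$$\ell(z;\hat\theta)=\ell(z;0)+\int\mathbf 1\{\theta\le\hat\theta\}\,d\ell_z(\theta),\qquad \theta\le\hat\theta_k(a)\iff \hat R_k(t)>a\ \text{ for all }t<\theta.\tag{5}$$

### A.1 Typical Sequences of Distributions

For a sample of size $n$ from any $Q$,
$$\mathbb P\big(\sqrt n\,\|\hat R_n-R_Q\|_\infty\ge t\big)\le Ce^{-ct^2},\tag{6}$$
with constants depending only on $V$. To see this, let $\ell^\pm(z;\theta)$ be the upward and downward variations on $(0,\theta]$, and write
$$\ell(z;\theta)=\ell(z;0)+\int_0^V\big(\mathbf 1\{\ell^+(z;\theta)\ge u\}-\mathbf 1\{\ell^-(z;\theta)\ge u\}\big)\,du.$$
For each $u$, the sample mean of either indicator is an empirical distribution function in $\theta$. Its uniform error exceeds $t/\sqrt n$ with probability at most $2e^{-2t^2}$ [Mas90]. Hoeffding's inequality for $\ell(z;0)$ and the triangle inequality for the sub-Gaussian norm give (6).

Next, let $\mu_Q=\mathbb E_Q\mu_Z$ for signed measures with $|\mu_z|\le|d\ell_z|$, and let $\hat\mu$ be the sample version. If $J$ is an interval with $v_Q(J)\le L/\sqrt n$, then
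$$\mathbb P\Big(\sup_{\text{intervals }I\subseteq J}\sqrt n\,|\hat\mu(I)-\mu_Q(I)|>\eta\Big)\le C_{L,\eta}\,e^{-c_{L,\eta}\sqrt n}.\tag{7}$$
For a single $I$ this is Bernstein's inequality, since $|\mu_Z(I)|\le V$ and $\mathbb E\mu_Z(I)^2\le VL/\sqrt n$. For the supremum, cut $J$ into $O(1+L/\eta)$ pieces, each a point or an interval of $v_Q$-mass at most $\eta/(8\sqrt n)$. Apply the single-interval bound to $\mu$ on unions of consecutive pieces, and to $v$ on each piece.

Call a sequence of distributions $Q_n$, possibly defined only along a subsequence, **typical** if it satisfies three conditions.

- **(T1)** $\|R_{Q_n}-R\|_\infty\to0$, and $Q_n(A)\to P(A)$ for every $A=\{a_1<g<a_2,\ e_\delta\le a_3\}$ with $a_1,a_2,a_3,\delta$ rational.
- **(T2)** For each integer $L$ and each $\mu\in\{dR,v,\kappa,\omega^1,\omega^{1/2},\dots\}$, we have $\sqrt n\,|\mu_{Q_n}(I)-\mu_P(I)|\to0$ uniformly over intervals $I\subseteq\{|x_n|\le L\}$.
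- **(T3)** $\sqrt n\,v_{Q_n}\{|x_n|\le L\}\le2C_0L$ for all integers $L\ge1$.

The constant sequence $P$ is typical. For $\hat P_n$, Bernstein's inequality shows that (T3) fails with probability at most $\sum_Le^{-cL\sqrt n}$. Conditions (T1) and (T2) consist of countably many limits. By (6), (7) and Hoeffding's inequality, each exceeds a fixed tolerance with probability at most $Ce^{-c\sqrt n}$.

Let $\mathcal T_n$ be the set of samples satisfying (T3) and the first $j_n$ of these limits within tolerance $1/j_n$. If $j_n\to\infty$ slowly enough, then $\mathbb P(\mathcal T_n^c)\le n^{-2}$ for large $n$. Moreover, *every* sequence of empirical distributions chosen from the sets $\mathcal T_n$ is typical.

### A.2 A Local Limit Theorem for the Running Minimum

Fix a typical sequence and draw $Z_1,\dots,Z_n$ independently from $Q_n$. Define
$$S(t)=\sum_{i\le n}(\ell(Z_i;t)-\alpha),\qquad M(\theta)=\inf_{t<\theta}S(t),$$
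$$W=\sqrt n\,\|\hat R_n-R_{Q_n}\|_\infty,\qquad D_n=\sqrt n\,\|R_{Q_n}-R\|_\infty,\qquad w_n=\sqrt n\,(R_{Q_n}(\theta_0)-\alpha).$$
Then
$$\big|M(\theta)/\sqrt n-x_n(\theta)\big|\le W+D_n.\tag{8}$$

**Lemma 1.** *(a) For large $n$ and all $\theta\in(0,1]$, $u\ge1$ and $t\ge0$,*
$$\mathbb P\big(|M(\theta)|\le u,\ W\ge t\big)\le \frac{Cu}{\sqrt n}\,e^{-ct^2}+Ce^{-cn}.$$
*(b) Suppose $D_n$ is bounded and $w_n\to w$. For each $L$, uniformly over $|x_n(\theta)|\le L$ and intervals $J\subseteq[-L,L]$,*
$$\Big|\sqrt n\,\mathbb P(M(\theta)\in J)-|J|\,\varphi(x_n(\theta)+w)\Big|\le s\,\varphi(x_n(\theta)+w)+o(1).$$

*Proof.* **Localization.** Fix a small $\delta>0$. By (i), $R-\alpha$ is bounded below by a positive constant on $[0,\theta_0-\delta]$. Choose $\delta'<\delta$ so that $m-\alpha$ is at most half that constant on $U_{\delta'}$. By (6) and (T1), outside an event of probability $Ce^{-cn}$,
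$$M(\theta)=M^\delta(\theta):=\inf_{\theta_0-\delta\le t<\theta}S(t)\quad(\theta\in U_{\delta'}),\qquad |M(\theta)|\ge c_1n\quad(\theta\notin U_{\delta'}).\tag{9}$$

**Switching blocks.** Let $\gamma>0$ belong to the group that defines the span. Write $\gamma=\sum_{j\le k}(g_j^+-g_j^-)$, where the $g_j^\pm$ are support points of $g(Z)$ under $P$. Fix $\eta\in(0,\gamma/2)$.

Since $e_\delta\to0$ almost surely, we can choose $\delta$ and two sets $A^\pm$ of $k$-tuples such that
$$\Big|\sum_{j\le k}\ell(z_j^+;t)-\sum_{j\le k}\ell(z_j^-;t)-\gamma\Big|\le\eta\qquad\text{for all }z^\pm\in A^\pm,\ t\in U_\delta .$$
Here each of $A^\pm$ is a product of sets from (T1) with positive $P$-probability. The two sets are necessarily disjoint. For some $p>0$ and all large $n$, we have $Q_n^k(A^\pm)\ge p$. Thus $Q_n^k$ is a mixture of its conditional laws on $A^+$ and $A^-$, with weight $p$ each, and a residual law.

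Generate the sample in blocks of size $k$, drawing any leftover points directly. Independently declare each block *free* with probability $2p$, and draw the other blocks from the residual law. Give each of the $N$ free blocks one candidate from each conditional law, and put these blocks in uniformly random order. Finally, draw $B\sim\mathrm{Binomial}(N,1/2)$. Use the plus candidate in the first $B$ free blocks and the minus candidate in the rest. The resulting sample has law $Q_n^n$.

Condition on everything except $B$. For $\theta\in U_{\delta'}$, switching one block raises $S(t)$ by between $\gamma-\eta$ and $\gamma+\eta$ at every $t$ in the infimum defining $M^\delta(\theta)$. Hence
$$M^\delta(\theta)=f(B),\qquad f(j+1)-f(j)\in[\gamma-\eta,\gamma+\eta].\tag{10}$$
Extend $f$ to $\mathbb Z$ with increments $\gamma$. Outside an event of probability $Ce^{-cn}$ we have $N\ge pn/k$. In that case the binomial mass function $\pi$ satisfies
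$$\pi(j)\le C/\sqrt n,\qquad|\pi(j+1)-\pi(j)|\le C/n\qquad(j\in\mathbb Z).\tag{11}$$

**Proof of (a).** Fix any one choice of $\gamma$ and $\eta$. For $\theta\notin U_{\delta'}$, use (9) if $u<c_1n$, and use (6) otherwise.

For $\theta\in U_{\delta'}$, split the sample into two halves. If $W\ge t$, the centered sum of losses over one half has sup norm at least $t\sqrt n/2$. By (6), this has probability at most $Ce^{-ct^2}$. Condition on that half and apply the switching construction to the other. By (10) and (11), the conditional probability of $|M^\delta(\theta)|\le u$ is at most $Cu/\sqrt n+Ce^{-cn}$. Sum over the two halves and use (9).

**Proof of (b).** By passing to subsequences, it suffices to treat points $\theta_n$ with $x_n(\theta_n)\to x$ and intervals $J_n\subseteq[-L,L]$. By (i), $\theta_n\to\theta_0$. We first show that
$$M(\theta_n)/\sqrt n\ \Rightarrow\ N(x+w,\sigma^2).\tag{12}$$

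Let $G=\sqrt n(\hat R_n-R)$, whose sup norm is tight. On the event $\|G\|_\infty\le K$, the infimum defining $M(\theta_n)$ may be restricted to those $t<\theta_n$ with
$$R(t)\le m(\theta_n)+(2K+1)/\sqrt n .$$
For such $t$, the interval $(t,\theta_n]$ lies in $\{|x_n|\le L+2K+1\}$. So does the interval between $\theta_n$ and $\theta_0$. By (T2), (T3) and (7), $G(t)-G(\theta_0)\to0$ in probability, uniformly over these $t$. Therefore
$$M(\theta_n)/\sqrt n=x_n(\theta_n)+G(\theta_0)+o_{\mathbb P}(1).$$
By (T1), the variance of $g$ under $Q_n$ tends to $\sigma^2$. The central limit theorem for bounded triangular arrays now gives (12).

Let $j_0$ be the least integer with $f(j_0)\ge0$, and put
$$\lambda_n=\sqrt n\,\mathbb E\big[\pi(j_0)\mathbf 1\{N\ge pn/k\}\big]\le C.$$
Take an interval $J\subseteq[-u,u]$ with $u\ge1$. The number of $j$ with $f(j)\in J$ lies between $\frac{|J|}{\gamma+\eta}-1$ and $\frac{|J|}{\gamma-\eta}+1$. Each such $j$ has $|j-j_0|\le Cu$. By (9) and (11),
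$$\Big(\frac{|J|}{\gamma+\eta}-1\Big)\lambda_n-\frac{Cu^2}{\sqrt n}\le\sqrt n\,\mathbb P(M(\theta_n)\in J)\le\Big(\frac{|J|}{\gamma-\eta}+1\Big)\lambda_n+\frac{Cu^2}{\sqrt n}.\tag{13}$$

Apply (13) first to $J=[-\epsilon\sqrt n,\epsilon\sqrt n]$ and divide by $2\epsilon\sqrt n$. Let $n\to\infty$ using (12), and then let $\epsilon\to0$. Every limit point of $\lambda_n$ lies between $(\gamma-\eta)\varphi(x+w)$ and $(\gamma+\eta)\varphi(x+w)$.

Now apply (13) to $J_n$, and let $n\to\infty$ and then $\eta\to0$. This gives
$$\limsup_n\big|\sqrt n\,\mathbb P(M(\theta_n)\in J_n)-|J_n|\,\varphi(x+w)\big|\le\gamma\,\varphi(x+w).$$
Taking the infimum over $\gamma$ proves (b). ∎

### A.3 Stability Along Typical Sequences

**Lemma 2.** *For a typical sequence and fixed $y\ge0$, we have $n|\beta_n(\alpha-y/n;Q_n)|\le C(1+D_n)$. If $D_n$ is bounded, then*
$$\limsup_n|n\beta_n(\alpha-y/n;Q_n)-b|\le s\rho.$$

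*Proof.* Put $a=\alpha-y/n$ and take $n$ large. By (5),
$$\beta_n(a;Q_n)=-\mathbb E_{Q_n}\int\Gamma(Z,\theta)\,d\ell_Z(\theta),\tag{14}$$
where
$$\Gamma(z,\theta)=\mathbb P\big(S(t)+y+\ell(z;t)-a>0\ \ \forall t<\theta\big)-\mathbb P\big(S(t)+y>0\ \ \forall t<\theta\big).$$
The two events agree unless $|M(\theta)+y|\le1$. In that case (8) forces $W\ge|x_n(\theta)|-D_n-1$. Lemma 1(a) gives
$$\sqrt n\,|\Gamma(z,\theta)|\le C\exp\big(-c(|x_n(\theta)|-D_n-1)_+^2\big)+Ce^{-cn}.$$
Integrating with (T3) proves the first claim. For bounded $D_n$, it also shows that the contribution of $\{|x_n|>L\}$ to $n\beta_n$ vanishes as $n\to\infty$ and then $L\to\infty$.

For the second claim, pass to a subsequence with $w_n\to w$. Fix $L$ and $\delta=1/j$, and consider $\theta$ with $|x_n(\theta)|\le L$. For large $n$, such $\theta$ lies within $\delta/2$ of $\theta_0$. So $S(t)\ge cn$ for all $t<\theta-\delta$, outside an event of exponentially small probability.

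Write $h=\ell(z;\theta-)-a$ and $o_\delta=o_\delta(z,\theta)$. Outside that event, the first event in $\Gamma$ lies between
$$\{M(\theta)+y>-h+o_\delta\}\qquad\text{and}\qquad\{M(\theta)+y\ge-h-o_\delta\}.$$
The second lies between $\{M(\theta)+y>0\}$ and $\{M(\theta)+y\ge0\}$. Each resulting bound on $\Gamma$ is, up to sign, the probability that $M(\theta)$ falls in one bounded interval. Lemma 1(b) therefore gives, uniformly in $z$ and $\theta$,
$$\Big|\sqrt n\,\Gamma(z,\theta)-\big(\ell(z;\theta-)-\alpha\big)\varphi(x_n(\theta)+w)\Big|\le(o_\delta+s)\,\varphi(x_n(\theta)+w)+o(1).$$

By (14) and (T3), the contribution of $\{|x_n|\le L\}$ to $n\beta_n$ is
$$\sqrt n\int_{|x_n|\le L}\varphi(x_n+w)\,d\kappa_{Q_n},$$
up to an error of at most
$$\sqrt n\int_{|x_n|\le L}\varphi(x_n+w)\,d\big(\omega^\delta_{Q_n}+s\,v_{Q_n}\big)+o(1).$$
By (ii) and (T2), the images under $x_n$ of $\sqrt n\,\kappa_{Q_n}$, $\sqrt n\,\omega^\delta_{Q_n}$ and $\sqrt n\,v_{Q_n}$ give each bounded interval $I$ masses tending to $b|I|$, $\omega_j|I|$ and $\rho|I|$. Their total variations on $[-L,L]$ are bounded by (T3). Approximate $\varphi$ by step functions and let $L\to\infty$ to obtain
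$$\limsup_n|n\beta_n-b|\le\omega_j+s\rho .$$
Finally, let $j\to\infty$. ∎

### A.4 Completing the Proof

**Deterministic levels.** Lemma 2 with $Q_n=P$ is (1). By exchangeability,
$$\mathbb ER(\hat\theta_n(a))=\beta_n(a;P)+\mathbb E\hat R_{n+1}(\hat\theta_{n+1}(a)).$$
Take $a=\alpha-y/n$. Since $\inf R<\alpha$, the last term is at most $a+Ce^{-cn}$. This proves (3).

If $v$ has no atoms, then almost surely no two losses jump at the same point. Also $R(0)>\alpha$, so the root is positive outside an event of exponentially small probability. The last term is then at least $a-\frac1{n+1}-Ce^{-cn}$, which gives the lower bound accompanying (3).

**The bootstrap.** From now on the sample comes from $P$, so $W=\sqrt n\|\hat R_n-R\|_\infty$. For each $\eta\in(0,1]$ and all large $n$, every sample in $\mathcal T_n$ satisfies
$$|n\beta_n(\alpha;\hat P_n)-b|\le\xi:=s\rho+\eta(1+W^2).\tag{15}$$
Otherwise, violating samples would give a typical sequence whose $D_n$ equals the value of $W$ for that sample. The first part of Lemma 2 would force $D_n$ to be bounded, and the second part would contradict the violation.

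We have $\mathbb EW^2\le C$, $|\beta_n|\le1$ and $\mathbb P(\mathcal T_n^c)\le n^{-2}$. Taking expectations in (15) and letting $\eta\to0$ proves (2).

**The corrected algorithm.** The level of CRC-C depends on the same data as its root, so one more comparison is needed. Take $y=b_+$. On $\mathcal T_n$, (15) gives $|n\hat\beta_n-y|\le\xi$. The indicators in (5) at levels $\alpha-\hat\beta_n$ and $\alpha-y/n$ then agree unless $|M(\theta)+y|\le\xi$. Hence
$$n\Big|\mathbb ER(\hat\theta_n(\alpha-\hat\beta_n))-\mathbb ER(\hat\theta_n(\alpha-y/n))\Big|\le n\int\mathbb P\big(|M(\theta)+y|\le\xi\big)\,dv(\theta)+o(1).\tag{16}$$

Split the event on the right according to $j\le W<j+1$, where $0\le j\le\sqrt n$. On the $j$th part, $|M(\theta)|\le C(1+j)^2$, so (8) gives $|x_n(\theta)|\le C(1+j)$. By Lemma 1(a) and (T3), the parts with $j\ge K$ contribute at most
$$C\sum_{j\ge K}(1+j)^3e^{-cj^2}+o(1),$$
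with constants independent of $\eta$. By Lemma 1(b), the event $W<K$ contributes at most
$$\rho\big(2s\rho+2\eta(1+K^2)+s\big)+o(1).$$

Let $n\to\infty$, then $\eta\to0$, then $K\to\infty$. The left side of (16) has limit superior at most $s\rho(1+2\rho)$. Combining this with (3) and its accompanying lower bound at $y=b_+$ proves (4) and the remaining lower bound. ∎
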